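\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\title{Limits of Transportable Regression Calibration When Implausible Surrogate Values Are Excluded From the Main Study}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nutritional cohort studies routinely exclude participants whose reported intake falls outside a window of plausible values. Transportable regression calibration corrects a linear regression for measurement error at the root-$n$ rate without specifying the error or exposure distribution, but its theory does not cover such exclusions. We study how far any method can accommodate them. We consider one exposure with an unspecified distribution, a linear conditional mean for the outcome, independent additive error with a bounded density and finite variance, and a fixed bounded window outside which participants are only counted. Each error distribution has a critical window width, which we express through its characteristic function. With the error model known, a wider window permits root-$n$ estimation for an open dense set of exposure distributions, whereas a narrower one rules out locally uniform root-$n$ estimation. The critical width is zero for normal errors and infinite for logistic errors. When the error is a mixture of two centered normals with unequal variances, the minimax rate for the slope is $n^{-1/3+o(1)}$ over bounded exposures and slower than every power of $n$ over sub-Gaussian exposures, however wide the window. We also obtain the exact exponent for tails between these cases. For some error distributions arbitrarily close to normal, the slope is not identified. The negative results hold for an external validation study of any size.

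\noindent\textbf{Keywords:} External Validation Study; Measurement Error; Minimax Rate; Transportability; Truncation
\end{abstract}

\section{Introduction}

Self-reported dietary intake is a noisy surrogate for true intake, and regressing an outcome on it gives a biased estimate of the exposure effect. Regression calibration removes this bias with a validation study in which both quantities are measured (Rosner et al., 1989; Carroll et al., 2006). If the validation study is external, some features of it must carry over to the main study. Under single transportability, the two studies share the distribution of the surrogate given the true exposure. Under double transportability, they also share the distribution of the true exposure (Wong et al., 2021).

Li et al.\ (2025) showed that single transportability is enough for linear outcome models. Their estimator combines the error model from the validation study with the surrogate variance from the main study. It is root-$n$ consistent and requires no particular form for the error distribution. Later work gives conditions under which the original method remains valid (Li et al., 2026), and transports error distributions learned from external replicates (Zhao et al., 2026).

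The theory in these papers assumes that the main study is not selected on the surrogate. In nutritional epidemiology it usually is, because participants who report an implausible energy intake are removed (Willett, 2012). The application in Li et al.\ (2025), for example, retains only men reporting between 800 and 4200 kcal/day. Under double transportability, one can simply apply the same rule to the validation study. Under single transportability, the main study is the only source of information about its own exposure distribution, and the exclusion removes part of that information. We ask whether a distribution-free root-$n$ correction still exists.

Selection on an error-prone covariate has been handled with parametric models for the true covariate (Kelly, 2007; Mantz, 2019). For normal errors such a model is unnecessary. The identity of Stein (1981), or equivalently Tweedie's formula, recovers the calibration function at a point from the surrogate density near that point, and Efron (2011) used this formula to correct selection bias. Versions for other errors (Raphan and Simoncelli, 2011; Torres, 2026) generally involve the surrogate density on the whole line. We are not aware of earlier work that determines when a bounded part of this density suffices for root-$n$ estimation of the slope, or that gives minimax rates when it does not.

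This article makes three contributions, all for a single exposure with an unspecified distribution, independent additive error, and a fixed bounded window. First, we find the critical window width for root-$n$ estimation, for every known bounded error density with finite variance. Second, for contaminated normal errors we find the minimax exponent. It decreases from $1/3$ for bounded exposures to zero for sub-Gaussian exposures, and it does not depend on the window or on the amount of contamination. Third, we construct nearly normal errors under which the slope is not identified. Hence no extension of transportable regression calibration to this design is consistent for all error and exposure distributions.

\section{Methods}

\subsection{Notation}

Let $Y$, $X$ and $Z$ be the outcome, the true exposure and the surrogate, all scalar. We assume that
\begin{align}
E(Y\mid X)&=\beta_0+\beta_1X, \label{eq:outcome}\\
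Z&=c_0+c_1X+\epsilon,\qquad c_1\neq0, \label{eq:error}
\end{align}
where $X$ and $Y$ have finite variances. The error $\epsilon$ is independent of $(X,Y)$ and has mean zero, finite variance $\sigma_e^2$ and a bounded density $g$. The parameter of interest is $\beta_1$.

The main study enrolls $n$ independent participants. The window is a fixed compact interval $I$ of length $|I|>0$. We observe $(Y_i,Z_i)$ if $Z_i\in I$, and otherwise learn only that participant $i$ was excluded. An independent validation study provides pairs $(X,Z)$ that follow \eqref{eq:error}, with a fixed exposure distribution that need not equal that of the main study.

Unless stated otherwise, we treat $(c_0,c_1,g)$ as known. The validation data then carry no further information about $\beta_1$, so our lower bounds hold for every validation sample size. After affine changes of $X$ and $Z$, we may take $c_0=0$, $c_1=1$ and $I=[-a,a]$, and we state the theorems in these coordinates. We write $N_v$ for the centered normal density with variance $v$, $*$ for convolution, $\|\cdot\|$ for the $L^2(I)$ norm, and $\widehat h(t)=\int e^{-itz}h(z)\,dz$.

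\subsection{Regression Calibration With and Without Exclusion}

If nobody is excluded, the estimator of Li et al.\ (2025) is the sample version of
\begin{equation}
\beta_1=\frac{c_1\,\mathrm{cov}(Y,Z)}{\mathrm{var}(Z)-\sigma_e^2}. \label{eq:li}
\end{equation}
It is root-$n$ consistent whenever fourth moments are finite and $\mathrm{var}(X)>0$. Their derivation also takes $E(X\mid Z)$ to be linear. We do not assume this, because it ties the exposure distribution to the error distribution and \eqref{eq:li} holds without it.

If participants are excluded, we still have
\[
\mathrm{cov}(Y,Z\mid Z\in I)=\beta_1\,\mathrm{cov}(X,Z\mid Z\in I).
\]
Under double transportability, the covariance on the right can be estimated from a validation study of size comparable to $n$. If it is nonzero, the original regression calibration estimator, computed within the window, is root-$n$ consistent for every $g$. The difficulties below therefore come from combining exclusion with single transportability.

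\subsection{The Critical Window Width}

A \emph{local identity} on an interval is a pair of real square-integrable functions $h\neq0$ and $k$, both vanishing outside the interval, such that
\begin{equation}
E\{\epsilon\,h(x+\epsilon)\}=E\{k(x+\epsilon)\}\qquad\text{for all }x. \label{eq:local}
\end{equation}
For normal errors, Stein's identity gives $k=\sigma_e^2h'$ for any smooth, compactly supported $h$. Translates of a local identity are again local identities. The \emph{critical width} $L(g)\in[0,\infty]$ is the infimum of the lengths of intervals that carry one.

If $|I|>L(g)$, then $I$ carries two distinct translates $(h_1,k_1)$ and $(h_2,k_2)$ of a local identity. In the manner of corrected scores (Stefanski, 1989), we estimate $(\beta_0,\beta_1)$ by solving
\begin{equation}
\sum_{i:\,Z_i\in I}\{(Y_i-\beta_0-\beta_1Z_i)h_j(Z_i)+\beta_1k_j(Z_i)\}=0,\qquad j=1,2. \label{eq:ee}
\end{equation}
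For an exposure distribution $F$, let $J(F)$ be the $2\times2$ matrix with rows $E\{h_j(Z)(1,X)\}$.

To compute $L(g)$, let $\phi(t)=E(e^{it\epsilon})$ and put $\psi=\phi'/\phi$ on the set $\{\phi\neq0\}$. A function is of \emph{bounded type} in a half-plane if it is a ratio of bounded analytic functions there. The \emph{mean type} of a nonzero analytic function $G$ of bounded type in the upper or lower half-plane is $\limsup_{y\to\infty}y^{-1}\log|G(\pm iy)|$. Mean types add under multiplication, so the definition extends to ratios (de Branges, 1968, Chapter 1).

Suppose that $\psi$ extends to a meromorphic function on $\mathbb C$ that is of bounded type in both half-planes. Let $\tau_+$ and $\tau_-$ be its mean types, and let $\Lambda$ be its poles, with multiplicity. Let $\ell(\Lambda)$ be the infimum of the lengths of intervals carrying a nonzero complex $L^2$ function whose Fourier transform vanishes on $\Lambda$. This classical quantity was expressed as a density of $\Lambda$ by Beurling and Malliavin (1967).

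\begin{theorem}\label{th:width}
Assume models \eqref{eq:outcome} and \eqref{eq:error}, with the error model known.

(a) If $\psi$ has an extension as above, then
\[
L(g)=\ell(\Lambda)+\max(\tau_+,0)+\max(\tau_-,0).
\]
Otherwise $L(g)=\infty$.

(b) If $|I|>L(g)$, the exposure distributions with $\det J(F)\neq0$ form an open dense set in total variation. On this set the solution of \eqref{eq:ee} is root-$n$ consistent and asymptotically normal. The root-$n$ consistency is uniform when $|\det J(F)|$ is bounded away from zero and $|\beta_0|$, $|\beta_1|$ and $E(Y^2)$ are bounded.

(c) Suppose that $|I|<L(g)$. Let $f$ be any positive continuous density with finite fourth moment, and let $\rho>0$. Let $\mathcal P$ consist of the laws satisfying \eqref{eq:outcome} with $|Y|\le1+4|X|$ and with exposure density between $(1-\rho)f$ and $(1+\rho)f$. Then, for every $K>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat\beta_1}\ \sup_{P\in\mathcal P}\ \pr_P\big(n^{1/2}|\widehat\beta_1-\beta_1|\ge K\big)\ge1/4.
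\]
\end{theorem}

The proof is in Appendix A.2. In part (c), $f$ may be the exposure density of the validation study, so an arbitrarily small departure from double transportability is enough to lose the root-$n$ rate. That part uses the familiar duality between root-$n$ estimability and unbiased estimating functions (van der Vaart, 1991). Part (a) rests on the multiplier theorem of Beurling and Malliavin (1962).

\subsection{Minimax Rates Under Contaminated Normal Error}

Theorem \ref{th:width} does not say how much is lost below the critical width. We answer this for the contaminated normal density
\begin{equation}
g=\omega_1N_{v_1}+\omega_2N_{v_2},\qquad 0<v_1<v_2,\quad \omega_1,\omega_2>0,\quad \omega_1+\omega_2=1, \label{eq:mix}
\end{equation}
which describes a population in which some participants report less precisely than others.

For $0<\alpha\le\infty$, let $\mathcal P_\alpha$ consist of the laws of $(X,Y)$ that satisfy \eqref{eq:outcome} and
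\[
|\beta_0|,\ |\beta_1|,\ E(Y^4)\le M,\qquad \mathrm{var}(X)\ge1/M,\qquad E\exp(|X/M|^\alpha)\le2.
\]
For $\alpha=\infty$, the last condition means $|X|\le M$. Normal exposures correspond to $\alpha=2$ and gamma exposures to $\alpha=1$. Define
\[
R_n(\alpha)=\inf_{\widehat\beta_1}\sup_{P\in\mathcal P_\alpha}E_P|\widehat\beta_1-\beta_1|.
\]
Without exclusion, the estimator based on \eqref{eq:li}, restricted to $[-M,M]$, has risk $O(n^{-1/2})$ on each of these classes.

\begin{theorem}\label{th:rate}
Let $g$ be given by \eqref{eq:mix}, let $I$ be any fixed window, and let $M$ be a sufficiently large constant.

(a) If $2<\alpha\le\infty$, then
\[
R_n(\alpha)=n^{-\gamma+o(1)},\qquad \gamma=\frac{\alpha-2}{3\alpha-4},
\]
where $\gamma=1/3$ for $\alpha=\infty$.

(b) If $0<\alpha\le2$, there are constants $c,C>0$ such that, for all large $n$,
\[
n^{-C/\log\log n}\le R_n(\alpha)\le n^{-c/\log\log n}.
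\]

The upper bounds continue to hold in probability if $(c_0,c_1,\omega_1,v_1,v_2)$ is unknown and is replaced by a root-$n$ consistent estimate from the validation study.
\end{theorem}

Appendices A.3--A.5 contain the proof, which we sketch here for bounded exposures. The data essentially reveal the two functions $F*N_{v_1}$ and $F*N_{v_2}$ on $I$. By the heat equation, their derivatives in $z$ are derivatives in the variance $v$, so the problem becomes one of interpolation at the two points $1/v_1$ and $1/v_2$. Matching $m$ derivatives at each point hides a slope change of size $\Delta$ up to a residual of about $\Delta m^{-m}$. It requires a change of about $\Delta m^{2m}$ in the exposure density. Setting these equal to $n^{-1/2}$ and $1$ gives $\Delta=n^{-1/3}$. A Wronskian argument shows that no construction hides a slope change of larger polynomial order.

The lower bound uses moment matching, as in Cai and Low (2011), and the upper bound uses a modulus of continuity, as in Donoho and Liu (1991). Comparing the degree of a determinant with its number of zeros is a device from transcendence theory (Shidlovskii, 1989).

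\subsection{Loss of Identification}

Other small departures from normality rule out consistent estimation altogether.

\begin{theorem}\label{th:id}
Fix a window $I$. Let $u_b$ be the uniform density on $[-b,b]$, and let $g=(1-e^{-b})N_1+e^{-b}u_b$. For every sufficiently large $b$, there are two laws satisfying \eqref{eq:outcome}, with bounded outcomes and bounded, continuously distributed exposures, that have different slopes and give the same distribution of the observed data.
\end{theorem}

The proof is in Appendix A.6. As $b\to\infty$, this error distribution converges to the standard normal in total variation and in every moment.

\section{Illustrative Examples}

Table \ref{tab} applies Theorem \ref{th:width}(a) to common error distributions.

\begin{table}[ht]
\centering
\caption{Critical widths. Errors are centered and have bounded densities and finite variances.}\label{tab}
\begin{tabular}{lc}
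\toprule
Error distribution & $L(g)$\\
\midrule
Normal, Laplace, gamma, or a finite independent sum of these & $0$\\
Sum of $r\ge1$ independent uniforms of width $w$, with or without a normal term & $w$\\
Logistic, or contaminated normal \eqref{eq:mix} & $\infty$\\
No moment generating function near zero, such as Student's $t$ or log-normal & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

In the first row, $\psi$ is rational. Thus $\tau_\pm=0$, $\Lambda$ is finite and $\ell(\Lambda)=0$.

In the second row, $\psi(t)=r\{(w/2)\cot(wt/2)-1/t\}-vt$ with $v\ge0$. Thus $\tau_\pm=0$ and $\Lambda=\{2\pi j/w:j\neq0\}$. A function on an interval of length $w$ has a Fourier transform vanishing on $\Lambda$ exactly when it is constant on that interval, so $\ell(\Lambda)=w$.

The poles of a function of bounded type in both half-planes satisfy the Blaschke condition $\sum|\mathrm{Im}\,\lambda|/(1+|\lambda|^2)<\infty$, and this fails in the third row. For the standard logistic distribution the poles are $ij$, $j\neq0$. For \eqref{eq:mix} they solve $(v_2-v_1)\lambda^2/2=\log(\omega_2/\omega_1)+(2j+1)\pi i$, $j\in\mathbb Z$. In the last row, $\phi$ is not analytic at zero, so $\psi$ has no meromorphic extension.

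The summary statistics in Li et al.\ (2025) suggest that the issue deserves attention in practice. Reported energy intake has standard deviation 628.2 kcal/day in their main study, after exclusion, and 712.1 in their validation study, where its correlation with true intake is 0.25. A single-exposure model then gives $\widehat\sigma_e=712.1(1-0.25^2)^{1/2}\approx689$, so the estimated denominator of \eqref{eq:li} would be negative. This calculation ignores age and their other three exposures, and the summaries do not show how much of the gap is due to exclusion.

\section{Discussion}

With complete surrogate data, a linear regression can be corrected under single transportability using only the variance of $\epsilon$. After exclusion on the surrogate, the shape of its distribution determines what is possible. Arbitrarily close to the normal distribution, the slope may be estimable at the cube-root rate, at no polynomial rate, or not at all.

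One remedy is to keep the surrogate values of excluded participants, provided that these values follow \eqref{eq:error}. Then only $h$ has to vanish outside the window, and the sum in \eqref{eq:ee} can run over everyone. For \eqref{eq:mix} we have $|\psi(t)|\le v_2|t|$ on the real line, so every smooth $h$ supported in $I$ has a bounded partner $k$, given by $\widehat k=-i\psi\widehat h$. The resulting estimator is root-$n$ consistent whenever $J(F)$ is nonsingular.

Our results have several limitations. They are asymptotic for a fixed window, and do not imply a large bias in a given study that excludes few participants. The lower bounds use the fact that \eqref{eq:outcome} restricts only a conditional mean. Stronger assumptions, such as an independent regression residual or an exactly linear calibration function, may allow faster rates. We have not determined the behavior at $|I|=L(g)$, the factor $n^{o(1)}$ in Theorem \ref{th:rate}(a), or the exponent for mixtures of three or more normals.

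\section*{Appendix: Theoretical derivations}

\subsection*{A.1 A two-point construction}

All three negative results use the next lemma. We write $xf$ for the function $x\mapsto xf(x)$, and $\mathrm H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for finite measures.

\begin{lemma}\label{le:two}
Let $f$ be a density with finite fourth moment such that $\inf_If*g>0$ and $\int_If*g<1$. Let $0<\Delta\le1$, and let the function $d$ satisfy
\begin{equation}
\textstyle\int d=0,\qquad \Delta(1+|x|)|d(x)|\le f(x)/4. \label{eq:adm}
\end{equation}
There are laws $P_1$ and $P_2$ satisfying \eqref{eq:outcome}, with $|Y|\le1+4|X|$, zero intercepts, slopes $1$ and $1+\Delta$, and exposure densities $f+\Delta d$ and $f$, such that the observed-data laws of one participant satisfy
\[
\mathrm H^2\le C\Big\{\Delta^2\|d*g\|^2+\Delta^2\|(xd-xf)*g\|^2+\int_{|x|>1/(4\Delta)}f\Big\}.
\]
Here $C$ depends only on $f$, $g$ and $I$. If $n\mathrm H^2\le1/4$, every estimator of the slope errs by at least $\Delta/2$ with probability at least $1/4$ under one of the two laws.
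\end{lemma}

\begin{proof}
Let $S=\{x:|x|\le1/(4\Delta)\}$. Each law is a sum of three components, specified by a value of $Y$ and a subdensity of $X$:
\[
\begin{array}{lll}
P_1: & Y=\pm1\ \text{ with }\ f/4+\Delta(d\pm xd)/2, & Y=2X\ \text{ with }\ f/2;\\[2pt]
P_2: & Y=\pm1\ \text{ with }\ f/4\pm\Delta xf1_S/2, & Y=2X\{1+\Delta1_{S^c}(X)\}\ \text{ with }\ f/2.
\end{array}
\]
All subdensities are at least $f/8$. Adding the components gives the stated exposure densities and conditional means.

Since $\mathrm H^2$ is subadditive over sums of measures, we may treat the retained part of each component and the exclusion event separately. For $Y=\pm1$, the two subdensities of $Z$ are bounded below on $I$ and differ by $\Delta\{d*g\pm(xd-xf1_S)*g\}/2$. The indicator can be dropped at the stated cost, because
\[
\sup|(xf1_{S^c})*g|^2\le(\sup g)^2\int x^2f\int_{S^c}f.
\]
The third component contributes at most $\int_{S^c}f$. The exclusion probabilities differ by $\Delta\int_Id*g$, and one of them is a fixed positive number. This proves the bound.

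The total variation distance for $n$ participants is at most $(n\mathrm H^2)^{1/2}$, so the last claim is Le Cam's two-point inequality.
\end{proof}

\subsection*{A.2 Proof of Theorem \ref{th:width}}

\emph{Part (a).} We use three classical results; see Koosis (1988, 1992) and de Branges (1968).
\begin{itemize}
\item Paley--Wiener theorem. The Fourier transforms of compactly supported $L^2$ functions are the entire functions of exponential type that belong to $L^2(\mathbb R)$. If $[p,q]$ is the smallest interval supporting $h\neq0$, then $\widehat h$ is of bounded type in the upper and lower half-planes, with mean types $q$ and $-p$.
\item Krein's theorem. An entire function $G$ of bounded type in both half-planes is of exponential type, and $\int\log^+|G(t)|/(1+t^2)\,dt<\infty$.
\item Multiplier theorem (Beurling and Malliavin, 1962). For such $G$ and any $\eta>0$, there is a nonzero entire function $U$ of exponential type at most $\eta$ such that $U$ and $UG$ are bounded on $\mathbb R$.
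\end{itemize}
Both sides of \eqref{eq:local} are continuous and integrable in $x$. Taking Fourier transforms shows that \eqref{eq:local} is equivalent to
\begin{equation}
\widehat k\,\phi=-i\,\widehat h\,\phi'\qquad\text{on }\mathbb R. \label{eq:ft}
\end{equation}

Let $(h,k)$ be a local identity, and let $[p,q]$ be the smallest interval supporting $h$. Then $i\widehat k/\widehat h$ is an extension of $\psi$ of the required kind. It is nonzero because $\psi'(0)=-\sigma_e^2$. Since $\widehat h$ vanishes on $\Lambda$, we have $q-p\ge\ell(\Lambda)$. By additivity of mean types, the smallest interval supporting $k$ is $[p-\tau_-,q+\tau_+]$. An interval containing both supports therefore has at least the length stated in (a).

Conversely, suppose that the extension exists and $\ell(\Lambda)<\infty$. Take $h_0\neq0$ supported in $[p,q]$ with $\widehat h_0$ vanishing on $\Lambda$. Then $G=-i\psi\widehat h_0$ is entire and of bounded type in both half-planes. With $U$ as above, define $h$ and $k$ by
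\[
\widehat h(t)=\widehat h_0(t)U(t)\sin(\eta t)/t,\qquad \widehat k(t)=G(t)U(t)\sin(\eta t)/t.
\]
By the Paley--Wiener theorem, both are $L^2$ functions supported in
\[
[\,p-\max(\tau_-,0)-2\eta,\ q+\max(\tau_+,0)+2\eta\,].
\]
Equation \eqref{eq:ft} holds where $\phi\neq0$. It also holds at non-isolated zeros of $\phi$, where $\phi'=0$, and hence everywhere by continuity. The real parts or the imaginary parts of $(h,k)$ then form a local identity. Letting $\eta\to0$ and $q-p\to\ell(\Lambda)$ proves (a).

\emph{Part (b).} Put $H_j(x)=E\{h_j(x+\epsilon)\}$. By \eqref{eq:local},
\[
E\{Zh_j(Z)-k_j(Z)\mid X=x\}=xH_j(x).
\]
Thus the linear equations \eqref{eq:ee} are unbiased, and their coefficient matrix has expectation $nJ(F)$. Each term has finite variance because $g$ is bounded; for example, $E\{Y^2h_j(Z)^2\}\le(\sup g)\|h_j\|^2E(Y^2)$. The central limit theorem and Chebyshev's inequality give the claims about the estimator.

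The functions $H_j$ and $xH_j$ are bounded, so the set $\{\det J(F)\neq0\}$ is open. Also $\widehat H_1=\widehat h_1\phi\not\equiv0$ and $\widehat H_2(t)=e^{-ist}\widehat H_1(t)$ for some $s\neq0$, so $H_1$ and $H_2$ are linearly independent. Choose $x_1,x_2$ with $\det\{H_j(x_i)\}\neq0$, and let $F^*$ put mass $1/2$ on each. Then $\det J(F^*)\neq0$. For any $F$, the polynomial $t\mapsto\det J\{(1-t)F+tF^*\}$ is therefore nonzero, which proves density.

\emph{Part (c).} We claim that the pairs $(d*g,(xd)*g)$, with $d$ continuous, compactly supported and of integral zero, are dense in $L^2(I)^2$. Let $(h_0,h)$ be orthogonal to all of them. Then $E\{h_0(x+\epsilon)+xh(x+\epsilon)\}$ is constant in $x$. It is integrable, so it is zero. This is \eqref{eq:local} with $k(z)=h_0(z)+zh(z)$, and $|I|<L(g)$ forces $h=0$. Then $\widehat h_0\phi=0$, so the entire function $\widehat h_0$ vanishes near zero and $h_0=0$. This proves the claim.

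Take $\Delta=2Kn^{-1/2}$. By the claim, we can fix $d$ so that the first two terms in Lemma \ref{le:two} contribute at most $1/8$ to $n\mathrm H^2$. The third contributes $o(1)$ by Markov's inequality. For large $n$, condition \eqref{eq:adm} holds and both laws lie in $\mathcal P$. Lemma \ref{le:two} completes the proof. \qed

\subsection*{A.3 Preliminaries for Theorem \ref{th:rate}}

Let $m$ be a large integer. Constants $c,C>0$ do not depend on $m$ and may change from one occurrence to the next. A quantity is \emph{negligible} if it is $O(m^{-cm})$. Multiplication by $C^m$ preserves this property. For a function $T$ analytic at $y$, put
\[
[T]_{y,m}=\max_{0\le j<m}|T^{(j)}(y)|/j!.
\]

\begin{lemma}\label{le:poly}
(i) If $u$ is analytic and bounded by $C^m$ on a fixed disc about $y$, then $[uT]_{y,m}\le C^m[T]_{y,m}$. If $s$ is a fixed function analytic at $y$, then $[T\circ s]_{y,m}\le C^m[T]_{s(y),m}$.

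(ii) Fix $y_1\neq y_2$. There is a unique polynomial $Q$ of degree less than $2m$ with prescribed derivatives of orders less than $m$ at both points. Its coefficients are bounded by $C^m\max_l[Q]_{y_l,m}$.

(iii) Let $r=O(m)$. On a fixed interval, a polynomial of degree less than $r$ has coefficients bounded by $C^m$ times its $L^2$ norm. Its moments of orders less than $r$ on that interval can be prescribed freely, and its supremum there is at most $C^m$ times the largest of their absolute values.
\end{lemma}

\begin{proof}
For (i), replace $T$ by its Taylor polynomial of degree $m-1$ and apply Cauchy's estimates. For (ii), $Q(y)/\{(y-y_1)^m(y-y_2)^m\}$ is the sum of its two principal parts, whose coefficients are bounded by (i). This gives the bound and uniqueness, and existence follows by counting dimensions. For (iii), expand in orthonormal Legendre polynomials, the $j$th of which has coefficients bounded by $C^{j+1}$.
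\end{proof}

If $G$ is entire and $|G(z)|\le Ce^{C|z|^2}$, then Cauchy's estimate on a circle of radius $j^{1/2}$ gives the first of the bounds
\begin{equation}
|G^{(j)}(z)|\le C^{j+1}(j!)^{1/2}e^{C|z|^2},\qquad |N_v^{(j)}(x)|\le C^{j+1}(j!)^{1/2}e^{-x^2/(4v)}\quad(x\in\mathbb R). \label{eq:cauchy}
\end{equation}
The second follows in the same way. The growth condition on $G$ holds for the convolution of a finite signed measure with $N_v$, and for its antiderivatives. Since $xN_v(z-x)=zN_v(z-x)+vN_v'(z-x)$, a signed measure $\mu$ with finite first moment satisfies
\begin{equation}
(x\mu)*g=z\,(\mu*g)+\sum_{l=1}^2\omega_lv_l(\mu*N_{v_l})'. \label{eq:tweedie}
\end{equation}
Finally, put $\delta=v_2-v_1$. For $\alpha>2$, put $\theta=1-2/\alpha\in(0,1]$, so that $\gamma=\theta/(1+2\theta)$.

\subsection*{A.4 Lower bounds in Theorem \ref{th:rate}}

\begin{lemma}\label{le:decon}
Fix $0<t_1<t_2$, and entire functions $G_1,G_2$ that are real on $\mathbb R$ and bounded by $Ce^{C|z|^2}$. There is a real differential operator $D=\sum_{j=1}^{4m}a_j\partial_z^j$ with $|a_j|\le C^m(j!)^{-1/2}$ such that, for $l=1,2$, the function $DN_{t_l}-G_l$ and its derivative are bounded by $C^mm^{-m}$ on $I$.
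\end{lemma}

\begin{proof}
For $e\in\{0,1\}$, direct differentiation gives
\[
U_e(v):=(DN_v)^{(e)}(0)=(2\pi)^{-1/2}v^{-3/2}\sum_{j=1}^{2m}(-1)^j(2j-1)!!\,a_{2j-e}\,v^{-(j-1)}.
\]
The two sums are arbitrary polynomials of degree less than $2m$ in $1/v$. By the heat equation $\partial_vN_v=N_v''/2$, the function $DN_{t_l}-G_l$ vanishes to order $2m$ at zero if
\[
\frac{U_e^{(j)}(t_l)}{j!}=\frac{G_l^{(2j+e)}(0)}{2^jj!},\qquad 0\le j<m,\quad e\in\{0,1\}.
\]
The right sides are bounded by $C^m$, by \eqref{eq:cauchy}. Lemma \ref{le:poly}(i) and (ii), at the points $1/t_1$ and $1/t_2$, give a solution for both values of $l$ with $(2j-1)!!\,|a_{2j-e}|\le C^m$. This implies the bound on $a_j$.

By \eqref{eq:cauchy}, $|DN_{t_l}-G_l|\le C^m$ on the circle $|z|=m^{1/2}$. Schwarz's lemma bounds it by $C^m|z|^{2m}m^{-m}$ inside the circle, and Cauchy's estimate gives the bound on the derivative.
\end{proof}

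Given a density $f$, let $G$ be a real antiderivative of $\delta^{-1}(xf)*g$, and set $G_1=-G/\omega_1$ and $G_2=G/\omega_2$. Suppose that a function $d$ satisfies
\begin{equation}
|d*N_{v_l}-G_l|+|(d*N_{v_l}-G_l)'|\le C^mm^{-m}\quad\text{on }I,\qquad l=1,2. \label{eq:match}
\end{equation}
We have $\sum_l\omega_lG_l=0$ and $\sum_l\omega_lv_lG_l'=(xf)*g$. Hence, by \eqref{eq:tweedie}, if \eqref{eq:adm} holds then Lemma \ref{le:two} gives
\begin{equation}
\mathrm H^2\le C^m\Delta^2m^{-2m}+C\int_{|x|>1/(4\Delta)}f. \label{eq:hell}
\end{equation}
Both exposure densities lie between $3f/4$ and $5f/4$. For the choices of $f$ below, both laws therefore belong to $\mathcal P_\alpha$ when $M$ is large.

\emph{The case $\alpha\le2$.} Take $f=N_1$. Apply Lemma \ref{le:decon} with $t_l=v_l+1/4$, and set $d=DN_{1/4}$. Then $\int d=0$ and \eqref{eq:match} holds. By \eqref{eq:cauchy}, $|d(x)|\le C^me^{-x^2}$, so \eqref{eq:adm} holds with $\Delta=C_1^{-m}$ for a large constant $C_1$. Let $m$ be the smallest integer with $m^m\ge n$. Then $m\sim\log n/\log\log n$, and \eqref{eq:hell} gives $n\mathrm H^2\to0$. Thus $R_n(\alpha)\ge\Delta/8\ge n^{-C/\log\log n}$.

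\emph{The case $\alpha>2$.} Take $f(x)\propto\exp(-|x|^\alpha)$, or the uniform density on $[-1,1]$ if $\alpha=\infty$. Apply Lemma \ref{le:decon} with $t_l=v_l$. Put $b=m^{1/\alpha}$, so that $m^{1/2}/b=m^{\theta/2}$, and put $r=\lceil4+2/\theta\rceil m$. Let $d$ vanish outside $[-b,b]$ and equal there the polynomial of degree less than $r$ with
\[
\int x^jd(x)\,dx=(-1)^jj!\,a_j,\qquad 0\le j<r,
\]
where $a_j=0$ for $j=0$ and for $j>4m$. Rescaling to $[-1,1]$ and using Lemma \ref{le:poly}(iii), we obtain
\[
\sup|d|\le C^m\max_{1\le j\le4m}(j^{1/2}/b)^j\le C^mm^{2\theta m}.
\]
Expand $N_{v_l}(z-x)$ in powers of $x$ up to degree $r-1$. By \eqref{eq:cauchy}, on the real line,
\[
|d*N_{v_l}-DN_{v_l}|\le C^m\,(\sup|d|)\,b^{r}(r!)^{-1/2}\le C^mm^{2\theta m-\theta r/2}\le C^mm^{-m}.
\]
The same argument applies to the derivative, so \eqref{eq:match} holds.

Since $f\ge ce^{-m}$ on $[-b,b]$, condition \eqref{eq:adm} holds with $\Delta=C_1^{-m}m^{-2\theta m}$ for a large constant $C_1$. Let $m$ be the smallest integer with $m^{(2+4\theta)m}\ge n$. If $C_1$ is large enough, \eqref{eq:hell} gives $n\mathrm H^2\to0$. Thus $R_n(\alpha)\ge\Delta/8=n^{-\gamma+o(1)}$. \qed

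\subsection*{A.5 Upper bounds in Theorem \ref{th:rate}}

For $z\in I$, define $S_P(z)=E_P\{(1,Y)\,1(-a\le Z\le z)\}$. The main step is a stability bound.

\begin{lemma}\label{le:stab}
Let $P,\widetilde P\in\mathcal P_\alpha$. Put $\xi=\|S_{\widetilde P}-S_P\|$ and $\Delta=|\widetilde\beta_0-\beta_0|+|\widetilde\beta_1-\beta_1|$. The following statements hold for all large $m$, uniformly in $P$ and $\widetilde P$.

(i) For any $\alpha>0$, if $\xi\le m^{-3m}$, then $\Delta\le Ce^{-cm}$.

(ii) For $\alpha>2$ and fixed $0<\eta<1$, if $\xi\le m^{-(1+2\theta)m}$, then $\Delta\le m^{-2(1-\eta)\theta m}$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to the variance variable.} Assume that $\Delta>0$. Let $F$ and $\widetilde F$ be the exposure distributions, and put
\[
\mu=\widetilde F-F,\qquad \nu(dx)=\Delta^{-1}\{\widetilde\beta_0-\beta_0+(\widetilde\beta_1-\beta_1)x\}\widetilde F(dx).
\]
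By the tail condition, every sequence of such measures $\nu$ has a subsequence that converges weakly and in all moments. The limit is nonzero, because it is a nonzero affine function times a distribution with variance at least $1/M$.

The derivative of $S_{\widetilde P}-S_P$ is $(p,q)$, where
\[
p=\mu*g,\qquad q=\{(\beta_0+\beta_1x)\mu\}*g+\Delta\,\nu*g.
\]
Thus both components of $S_{\widetilde P}-S_P$ are entire and satisfy \eqref{eq:cauchy}. Fix $z_0\in I$. Their Taylor polynomials of degree $6m$ at $z_0$ approximate them on $I$ within $C^mm^{-3m}$. By Lemma \ref{le:poly}(iii), their Taylor coefficients up to this degree are bounded by $C^m(\xi+m^{-3m})$, uniformly in $z_0$.

For $l=1,2$, define
\[
w_l(s,z)=\beta_1\delta\,\omega_l\,(\mu*N_{v_l+s})'(z)+(-1)^l\Delta\sum_{j=1}^2\omega_j\,(\nu*N_{v_j+s})(z).
\]
By \eqref{eq:tweedie},
\[
w_l(0,\cdot)=(-1)^l\{q-(\beta_0+\beta_1z)p-\beta_1v_{3-l}\,p'\}.
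\]
Hence the Taylor coefficients of $w_l(0,\cdot)$ at $z_0$ of orders less than $2m$ obey the same bound. Since $\partial_s^jw_l=2^{-j}\partial_z^{2j}w_l$, and $(2j)!/j!\le(2m)^m$ for $j<m$, we obtain
\begin{equation}
[w_l(\cdot,z_0)]_{0,m}\le C^mm^m(\xi+m^{-3m}). \label{eq:jet}
\end{equation}

\emph{Step 2: proof of (i).} The function $w_l(\cdot,z_0)$ is analytic and uniformly bounded on $\mathrm{Re}\,s>-v_1/2$. Substitute $s=v_1\zeta/(1-\zeta)$, which maps the unit disc onto this half-plane. By \eqref{eq:jet} and Lemma \ref{le:poly}(i), the first $m$ Taylor coefficients in $\zeta$ are negligible. The others are bounded. Therefore $|w_l(s,z_0)|\le Ce^{-cm}$ for $s\in\{0,\delta\}$ and $z_0\in I$. Now
\[
w_2(0,\cdot)/\omega_2-w_1(\delta,\cdot)/\omega_1=\Delta\,\nu*\kappa,\qquad \kappa=g/\omega_2+(g*N_\delta)/\omega_1.
\]
For a nonzero finite measure $\nu$, the function $\nu*\kappa$ cannot vanish on $I$, because it is entire and $\widehat\kappa>0$. By the compactness in Step 1, $\sup_I|\nu*\kappa|\ge c$. This proves (i).

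\emph{Step 3: polynomial approximation for (ii).} Suppose that (ii) fails for some pairs $(P,\widetilde P)$ along a sequence $m\to\infty$. Pass to a subsequence on which $\nu\to\nu_\infty\neq0$, and choose $z_0\in I$ with $(\nu_\infty*N_1)(z_0)\neq0$. By \eqref{eq:jet}, $[w_l(\cdot,z_0)/\Delta]_{0,m}\le C^mm^{-2\eta\theta m}$, which is negligible. Define
\begin{gather*}
A(y)=\frac{\beta_1\delta y}{\Delta}\int(x-z_0)e^{-y(x-z_0)^2/2}\mu(dx),\qquad B(y)=\int e^{-y(x-z_0)^2/2}\nu(dx),\\
B_\pm(y)=(1\pm\delta y)^{-1/2}B\Big(\frac{y}{1\pm\delta y}\Big),\qquad
T_1=B+\frac{\omega_2}{\omega_1}B_+,\qquad T_2=-B-\frac{\omega_1}{\omega_2}B_-.
\end{gather*}
With principal square roots, $T_l$ is analytic near $y_l=1/v_l$. The substitution $y=1/(v_l+s)$ gives
\[
w_l(s,z_0)/(\Delta\omega_l)=\{y/(2\pi)\}^{1/2}\{A(y)-T_l(y)\}.
\]
By Lemma \ref{le:poly}(i),
\begin{equation}
[A-T_l]_{y_l,m}\ \text{ is negligible},\qquad l=1,2. \label{eq:neg}
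\end{equation}

The tail condition gives $E|X|^j\le C^jj^{j/\alpha}$. Hence the $j$th Taylor coefficients of $\Delta A$ and $B$ at zero are bounded by $C^{j+1}j^{-\theta j}$, and both functions are entire. Replace $A$ by its Taylor polynomial of degree $\lfloor(2-\eta)m\rfloor$. On any fixed compact set, the change is at most
\[
C^m\Delta^{-1}m^{-(2-\eta)\theta m}\le C^mm^{-\eta\theta m}.
\]
Replace $B$ by its Taylor polynomial of degree $k=\lfloor\eta m/4\rfloor$, which is also a negligible change, and redefine $B_\pm$ and $T_l$ accordingly. Then \eqref{eq:neg} still holds. Moreover, $B$ converges locally uniformly to an entire function $B^\infty$ with $B^\infty(1)\neq0$.

Since $[T_l]_{y_l,m}\le C^m$, Lemma \ref{le:poly}(ii) bounds the coefficients of $A$ by $C^m$. Thus $A-T_l$ is bounded by $C^m$ on a fixed disc about $y_l$, and its first $m$ Taylor coefficients are negligible. It follows that
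\begin{equation}
A-T_l\to0\quad\text{uniformly on a smaller fixed open disc $\mathcal D_l$ about }y_l. \label{eq:disc}
\end{equation}

\emph{Step 4: the Wronskian.} Let $W$ denote the Wronskian determinant. Each derivative of $B_\pm$ of order at most three equals $(1\pm\delta y)^{-k-7/2}$ times a polynomial of degree at most $k+3$. Hence
\[
\mathcal Lu:=(1+\delta y)^{k+7/2}(1-\delta y)^{k+7/2}\,W(u,B,B_+,B_-)=\sum_{j=0}^3b_ju^{(j)},
\]
where the $b_j$ are polynomials of degree at most $3k+6$ with coefficients bounded by $C^m$. The operator $\mathcal L$ annihilates $B$ and all branches of $B_\pm$, and therefore annihilates $T_1$ and $T_2$. By \eqref{eq:neg}, $[\mathcal LA]_{y_l,m-3}$ is negligible for $l=1,2$. But $\mathcal LA$ is a polynomial of degree at most
\[
(2-\eta)m+3\eta m/4+6<2(m-3).
\]
By Lemma \ref{le:poly}(ii), its coefficients are negligible. Consequently $W(A,B,B_+,B_-)\to0$ uniformly on compact sets that avoid $\pm1/\delta$.

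The limits $B^\infty,B^\infty_+,B^\infty_-$ are linearly independent. Indeed, none is identically zero, continuation around $-1/\delta$ changes the sign of $B^\infty_+$ only, and continuation around $1/\delta$ changes the sign of $B^\infty_-$ only. Their Wronskian $W^\infty$, defined up to sign, therefore has only isolated zeros in $\mathbb C\setminus\{\pm1/\delta\}$. Choose a smooth arc from a point $y_2'\in\mathcal D_2$ to a point $y_1'\in\mathcal D_1$ that avoids these zeros and $\pm1/\delta$. Continue $B_\pm$ and $T_2$ along it.

On this arc, $u=A-T_2$ solves the third-order linear equation
\[
W(u,B,B_+,B_-)=W(A,B,B_+,B_-).
\]
The coefficients are uniformly bounded, and the leading one converges uniformly to $\pm W^\infty$, which does not vanish on the arc. The right side tends to zero. By \eqref{eq:disc}, so do $u,u',u''$ at $y_2'$. Gronwall's inequality shows that $u,u',u''$ tend to zero at $y_1'$.

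Combining this with \eqref{eq:disc} for $l=1$, we find that
\[
T_1-T_2=2B+(\omega_2/\omega_1)B_++(\omega_1/\omega_2)B_-,
\]
with suitable branches, tends to zero at $y_1'$ together with its first two derivatives. This contradicts $W^\infty(y_1')\neq0$ and proves (ii).
\end{proof}

We now construct the estimator. Let $\widehat S$ be the empirical version of $S_P$. It is computable from the observed data, and $E\|\widehat S-S_P\|^2\le C/n$. Choose $\widehat P$ to minimize $\|\widehat S-S_{\widetilde P}\|$ to within $n^{-1/2}$, over a countable subset of $\mathcal P_\alpha$ that is dense for convergence of the coefficients and weak convergence of the exposure distribution. Let $\widehat\beta_1$ be its slope. Then
\[
\xi:=\|S_{\widehat P}-S_P\|\le2\|\widehat S-S_P\|+n^{-1/2},
\]
so $E(\xi)\le Cn^{-1/2}$. We apply Lemma \ref{le:stab} with the largest $m$ that its hypothesis allows, and use $|\widehat\beta_1-\beta_1|\le2M$ when $\xi$ is not small.

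For $\alpha>2$, part (ii) gives $|\widehat\beta_1-\beta_1|\le C_{\gamma'}\xi^{2\gamma'}$ for every $0<\gamma'<\gamma$. Jensen's inequality yields $R_n(\alpha)=O(n^{-\gamma'})$, as required. For $\alpha\le2$, part (i) gives $|\widehat\beta_1-\beta_1|\le n^{-c/\log\log n}$ on the event $\xi\le n^{-1/4}$, whose complement has probability $O(n^{-1/4})$.

Finally, $S_P$ is locally Lipschitz in $(c_0,c_1,\omega_1,v_1,v_2)$, uniformly over $\mathcal P_\alpha$. This is because the derivatives of $g(z-c_0-c_1x)$ in these parameters are bounded by $C(1+|x|)$ and $E(X^2)$ is bounded. Using root-$n$ consistent estimates in the minimization therefore adds only $O_p(n^{-1/2})$ to the bound on $\xi$, and the same rates hold in probability. \qed

\subsection*{A.6 Proof of Theorem \ref{th:id}}

For a density $u$, let $\mathcal K_ud$ be the restriction of $(d*u,(xd)*u)$ to $I$. We first construct a right inverse of $\mathcal K_{u_b}$ for large $b$. Given $(p,q)\in C^1(I)^2$, define $d$ on $I+b$ and $I-b$ by
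\[
d(z\pm b)=q'(z)-(z\mp b)p'(z),\qquad z\in I.
\]
Since $(d*u_b)(z)=(2b)^{-1}\int_{z-b}^{z+b}d$, the derivative of $\mathcal K_{u_b}d$ is $(p',q')$, whatever values $d$ takes elsewhere. On $[b/2,b/2+1]$, let $d$ be the affine function that makes $\mathcal K_{u_b}d$ equal to $(p,q)$ at zero. On $[2b,2b+1]$, which does not affect $\mathcal K_{u_b}d$, let $d$ be the constant that makes $\int d=0$. Set $d=0$ elsewhere.

This defines a linear map $d=\mathcal R(p,q)$ with $\mathcal K_{u_b}\mathcal R=\mathrm{Id}$ and $\sup|d|\le Cb^C\|(p,q)\|_{C^1}$, where $C$ does not depend on $b$. The support of $d$ lies in $[-3b,3b]$, at distance at least $b/3$ from $I$. Hence $\mathcal K_{N_1}\mathcal R$ has norm at most $Cb^Ce^{-b^2/18}$ on $C^1(I)^2$. For large $b$, the operator
\[
\mathcal K_g\mathcal R=e^{-b}\,\mathrm{Id}+(1-e^{-b})\,\mathcal K_{N_1}\mathcal R
\]
is therefore invertible, by a Neumann series.

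Let $f$ be the uniform density on $[-3b,3b]$, so that $(xf)*g\in C^1(I)$. By invertibility, there is a bounded $d$, supported in $[-3b,3b]$ and of integral zero, with $d*g=0$ and $(xd)*g=(xf)*g$ on $I$. For small $\Delta>0$, condition \eqref{eq:adm} holds and Lemma \ref{le:two} gives $\mathrm H^2=0$. The two laws of that lemma have slopes $1$ and $1+\Delta$ and the same observed-data distribution. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beurling, A. and Malliavin, P. (1962). On Fourier transforms of measures with compact support. \emph{Acta Mathematica} 107, 291--309.
\item Beurling, A. and Malliavin, P. (1967). On the closure of characters and the zeros of entire functions. \emph{Acta Mathematica} 118, 79--93.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
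\item Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). \emph{Measurement Error in Nonlinear Models}, 2nd ed. Chapman \& Hall.
\item de Branges, L. (1968). \emph{Hilbert Spaces of Entire Functions}. Prentice-Hall.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.
\item Efron, B. (2011). Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association} 106, 1602--1614.
\item Kelly, B. C. (2007). Some aspects of measurement error in linear regression of astronomical data. \emph{Astrophysical Journal} 665, 1489--1506.
\item Koosis, P. (1988, 1992). \emph{The Logarithmic Integral}, Vols.\ I and II. Cambridge University Press.
\item Li, Z., Spiegelman, D., Wang, M., Wang, Z. and Zhou, X. (2025). Improving transportability of regression calibration under the main/external validation study design. arXiv:2503.22933. Published in \emph{Biometrics} 82 (2026), ujag019.
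\item Li, Z., Spiegelman, D., Wang, M., Wang, Z. and Zhou, X. (2026). Transportability of regression calibration with external validation studies for measurement error correction. arXiv:2601.17961.
\item Mantz, A. B. (2019). Coping with selection effects: a primer on regression with truncated data. arXiv:1901.10522.
\item Raphan, M. and Simoncelli, E. P. (2011). Least squares estimation without priors or supervision. \emph{Neural Computation} 23, 374--420.
\item Rosner, B., Willett, W. C. and Spiegelman, D. (1989). Correction of logistic regression relative risk estimates and confidence intervals for systematic within-person measurement error. \emph{Statistics in Medicine} 8, 1051--1069.
\item Shidlovskii, A. B. (1989). \emph{Transcendental Numbers}. de Gruyter.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods} 18, 4335--4358.
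\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics} 9, 1135--1151.
\item Torres, S. (2026). Tweedie calculus. arXiv:2604.14486.
\item van der Vaart, A. W. (1991). On differentiable functionals. \emph{Annals of Statistics} 19, 178--204.
\item Willett, W. (2012). \emph{Nutritional Epidemiology}, 3rd ed. Oxford University Press.
\item Wong, B. H. W., Lee, J., Spiegelman, D. and Wang, M. (2021). Estimation and inference for the population attributable risk in the presence of misclassification. \emph{Biostatistics} 22, 805--818.
\item Zhao, H., Liu, M. and Wang, T. (2026). Data fusion for errors-in-variables. arXiv:2610.07048.
\end{list}

\end{document}
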